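# Explaining Away for All Numbers of Causes Is Undecidable for Finite Interaction Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucas tabulated the qualitative signs of the causal independence models obtained by iterating a binary Boolean operator. One table covers all numbers of causes and all mechanism probabilities. This paper determines how far such tables extend when the operator may keep its partial results in an arbitrary finite set, while causes, mechanisms and effect remain binary. Influences and additive synergies always have computable finite tables. Product synergies have them if the operator is both commutative and associative. In each of the other three classes of operators, it is undecidable whether the first two causes have a negative product synergy for all numbers of causes and all mechanism probabilities. This holds even for monotone interactions. The entries for a single operator can also be highly irregular: along an arithmetic progression, the positions at which negative synergy eventually fails can form any recursively enumerable set. There is also a monotone operator for which the product synergy of the first two causes is negative exactly when the number of causes is prime.

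**Keywords & Phrases:** Bayesian networks, causal independence, qualitative reasoning, product synergy, undecidability.

## 1 Introduction

A variable with many parents is difficult to model in a Bayesian network, because its probability table is too large to assess entry by entry. Causal independence replaces the table by one noisy mechanism for each cause and a deterministic function that combines the mechanisms. When this function is obtained by iterating a binary operator, the same definition serves for any number of causes, and it supports efficient inference [6, 16].

To choose an operator, a modeller needs to know how the resulting network behaves. Qualitative probabilistic networks describe this behaviour by the signs of influences and additive synergies [15] and of product synergies [7]. A negative product synergy expresses *explaining away*: once the effect has been observed, confirming one cause lowers the probability of another.

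Lucas [10] sorted the sixteen Boolean operators into four classes, according to commutativity and associativity, and tabulated their signs. His entries depend only on whether a position is first, last, even or odd, so a finite table describes infinitely many models. He also considered threshold and exact functions, whose partial results are counts and do not fit into a Boolean operator. It is natural to ask for tables for every operator with finitely many partial results.

The closest later work concerns one interaction at a time. Van Gerven, Lucas and van der Weide [4] relate the signs to properties of a given Boolean function, and VanderWeele and Robins [13] derive signs of conditional covariances from sufficient-cause structure. For a fixed number of causes, every sign can be computed by Tarski's procedure [12]. None of this decides a statement about all numbers of causes.

We show that the tables extend for influences and additive synergies, but that for product synergies they extend in general to just one of Lucas's four classes. In the other three classes we prove the following, using only monotone interactions.

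- For a single operator, the positions at which explaining away eventually fails can encode any recursively enumerable set (Theorem 1).
- It is undecidable whether the first two causes explain each other away for all numbers of causes and all mechanism probabilities. The size of the smallest counterexample has no computable bound (Theorem 2).
- The numbers of causes $n\ge4$ at which their product synergy is ambiguous can be prescribed by any set in NP (Theorem 3).

To our knowledge these results are new. Threshold problems for probabilistic automata are undecidable (see Rote [11] for proofs and history), but those reductions use coins with prescribed probabilities. Here each mechanism probability is arbitrary, and this makes the linear questions decidable. Undecidability is also known for inequalities between homomorphism densities [5] and between power sums [1]. There the inequality is the input, whereas here it is one fixed inequality between four probabilities. Our construction borrows the idea of looking for a single faulty step of a computation, used by Almagor, Boker and Kupferman [2] in their proof of Krob's theorem on tropical automata [9]. The main new step is Lemma 2, which turns such checks into an exact inequality between probabilities of monotone events.

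Section 2 fixes the model. Section 3 settles the decidable cases and gives the construction. Section 4 derives the three theorems, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Causal independence and its signs

Truth values are written as 0 and 1. There are binary causes $C_1,\dots,C_n$, with $n\ge2$, binary mechanisms $I_1,\dots,I_n$, and an effect $E=f(I_1,\dots,I_n)$. Given the causes, the mechanisms are independent, with

$$\Pr(i_k\mid \bar c_k)=0,\qquad \Pr(i_k\mid c_k)=p_k\in(0,1).$$

A choice of $p_1,\dots,p_n$ is called a *network*. An assignment to the causes other than those under study is called a *context*.

For a Boolean function $g$, let $g[x]$ be the probability that $g=1$ when its arguments are independent and the $k$th is 1 with probability $x_k$. This polynomial is affine in each $x_k$. We have $\Pr(e\mid C_1,\dots,C_n)=f[x]$ for $x_k=p_kC_k$.

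The *influence* of $C_j$ is measured by $p_j\,\partial f[x]/\partial x_j$. As in [10], synergies are studied for adjacent causes $C_{j-1},C_j$, which we call the pair at *position* $j$. In a given context, put

$$Q_{ab}=\Pr(e\mid C_{j-1}=a,\ C_j=b,\ \text{context}),$$

and let $F_{ab}$ be $f[x]$ with $(x_{j-1},x_j)=(a,b)$. Expanding in these two coordinates gives

$$
\begin{aligned}
Q_{11}+Q_{00}-Q_{10}-Q_{01}&=p_{j-1}p_j\,(F_{11}+F_{00}-F_{10}-F_{01}),\\
Q_{11}Q_{00}-Q_{10}Q_{01}&=p_{j-1}p_j\,\Delta,\qquad \Delta=F_{11}F_{00}-F_{10}F_{01}.
\end{aligned}
\tag{1}
$$

The first difference measures the *additive synergy*, and the second the *product synergy* given $e$. The product synergy given $\bar e$ is obtained by negating $f$. Unless stated otherwise, we condition on $e$.

Signs are taken over all networks and all contexts. The sign of a difference is $0$ if it always vanishes, and it is ? if both positive and negative values occur. Otherwise it is $+$ or $-$, according to the values that occur. By continuity, we may let the remaining $x_k$ range over all of $[0,1]$. We say that $X^-$, $X^+$ or $X^0$ *holds* if $\Delta\le0$, $\Delta\ge0$ or $\Delta=0$ everywhere, respectively.

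A product synergy is *strongly ambiguous* if, for every $R$, there is a single network in which the ratio $Q_{11}Q_{00}/(Q_{10}Q_{01})$ exceeds $R$ in one context and equals 0 in another.

The sign of $\Delta$ cannot be found by fixing the other mechanisms to truth values. For $f=(I_1\wedge I_2)\vee I_3$ and $j=2$ we have $\Delta=x_3(1-x_3)$, which vanishes at both endpoints. Thus equation (16) of [10], which averages over such truth values, is not valid in general, and we do not use it. That product synergy behaves badly under averaging was observed by Druzdzel and Henrion [3].

### 2.2 Finite operators

A *finite operator* consists of a finite set $D\supseteq\{0,1\}$, a binary operation $\odot$ on $D$, and a set $T\subseteq D$. It generates the family of interaction functions $(f_n)_{n\ge2}$ defined by

$$f_n(I_1,\dots,I_n)=1\iff(\cdots(I_1\odot I_2)\odot\cdots)\odot I_n\in T.$$

Lucas's left-associative models have $D=\{0,1\}$ and $T=\{1\}$, and the right-associative ones are their mirror images. An effect that needs two active mechanisms is modelled by $D=\{0,1,2\}$, $a\odot b=\min(a+b,2)$ and $T=\{2\}$.

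An operator is called *monotone* if every $f_n$ is monotone. Equivalently, every influence has sign $+$ or $0$. By *the three classes* we mean the operators that are commutative but not associative, associative but not commutative, and neither.

A family $(f_n)$ is *regular* if the binary words on which it equals 1 form a regular language. Every finite operator generates a regular family, since an automaton can store the partial result. We need the following converse.

**Lemma 1** *Let $(f_n)$ be a regular family. Suppose that every $f_n$ is invariant under exchanging its first two arguments, and that some $f_n$ is not symmetric. From an automaton for the family, one can compute a finite operator generating it in each of the three classes.*

**Proof:** Take the minimal deterministic automaton. The words 01 and 10 lead to the same state. Let $D$ consist of 0, 1 and the states, and let $T$ be the set of accepting states. For bits $a,b$, let $a\odot b$ be the state reached by $ab$. For a state $q$ and a bit $a$, let $q\odot a=a\odot q$ be the successor of $q$ under $a$. Let the product of any two states be 0. This operator is commutative and generates the family.

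Next, add a new initial state and two distinct new successors of it, which behave like the old initial state and its successors. The letters 0 and 1 now induce different maps on the states, and we identify them with these maps. Let $D$ be the set of all maps on the states, composed from left to right. Let $T$ contain the maps that send the initial state to an accepting state. This operator is associative and generates the family.

Neither operator has both properties, since all $f_n$ would then be symmetric. For the third class, add to either operator two new elements on which $\odot$ acts as Boolean implication, and define the other new products arbitrarily. □

## 3 Qualitative analysis of finite operators

A sign that depends on $j$ and $n$ has a *finite table* if there are integers $n_0,\pi\ge1$ with the following property. Viewed as a function of $(j,n-j)$, the sign is unchanged when a coordinate that is at least $n_0$ is increased by $\pi$. The tables of [10] have this form with $\pi=2$.

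### 3.1 Influences and additive synergies

**Proposition 1** *For every finite operator, the signs of the influences and of the additive synergies have finite tables, which can be computed from the operator.*

**Proof:** Apart from positive factors, both differences are polynomials that are affine in each remaining $x_k$. Such a polynomial takes a positive value on the cube if and only if it does so at a vertex, and likewise for negative values.

Fix a deterministic automaton for the family. The value at a vertex depends only on two maps on its states: those induced by the words before and after the causes under study. Let $\mathcal M_\ell$ be the set of maps induced by words of length $\ell$. The sign depends only on these sets for the two relevant lengths. As $\mathcal M_\ell$ determines $\mathcal M_{\ell+1}$ and has finitely many possible values, the sequence is eventually periodic. It suffices to compute it up to its first repetition. □

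### 3.2 Product synergies: the decidable cases

The next proof uses the known connection between negative correlation and log-concavity for symmetric distributions (cf. Wagner [14]).

**Proposition 2** *For every commutative and associative finite operator, the signs of both product synergies have finite tables, which can be computed from the operator.*

**Proof:** It suffices to treat $e$, since $T$ may be complemented. The function $f_n$ is symmetric. Let $\gamma_k$ be its value when exactly $k$ arguments are 1, and let $N$ count the active mechanisms outside the pair. Then $F_{ab}=\mathbb E\,\gamma_{N+a+b}$. We claim that:

(a) $\Delta$ takes a positive value if and only if $\gamma_0,\dots,\gamma_n$ contains a 0 somewhere between two 1s;

(b) $\Delta$ takes a negative value if and only if $\gamma_k^2>\gamma_{k-1}\gamma_{k+1}$ for some $0<k<n$.

For (a), suppose that $\gamma_k=\gamma_l=1$, with $l\ge k+2$ and only zeros in between. Give $k$ of the other mechanisms probability 1, another $l-k-2$ probability $1/2$, and the rest probability 0. Then $F_{10}=0$ and $F_{00},F_{11}>0$, so $\Delta>0$. Conversely, suppose that the 1s form an interval. Convolution preserves the class of nonnegative log-concave sequences without internal zeros [8]. The law of $N$ therefore belongs to this class, and so does $i\mapsto\mathbb E\,\gamma_{N+i}$, where $\gamma$ is extended by zeros. Hence $\Delta\le0$.

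For (b), if such a $k$ exists, choose $x$ so that $N=k-1$ with certainty. If none exists, the Cauchy–Schwarz inequality gives

$$(\mathbb E\,\gamma_{N+1})^2\le\big(\mathbb E\sqrt{\gamma_N\gamma_{N+2}}\big)^2\le\mathbb E\,\gamma_N\cdot\mathbb E\,\gamma_{N+2}.$$

The powers of 0 and of 1 under $\odot$ are eventually periodic. Whether a product of $k$ ones and $n-k$ zeros lies in $T$ is therefore expressed by a computable formula of Presburger arithmetic. The same follows for the conditions in (a) and (b). They thus define effectively eventually periodic sets of $n$, and they do not involve $j$. □

The absence of product synergy can be recognised for all operators.

**Proposition 3** *Given a finite operator and a position $j$, it is decidable whether $X^0$ holds at $j$ for all $n\ge j$.*

**Proof:** The polynomial $\Delta$ has degree at most two in each variable. It therefore vanishes identically if and only if it vanishes whenever all variables lie in $\{0,\frac12,1\}$.

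Let $M_0,M_1$ be the transition matrices of a deterministic automaton for the family, and put $M(x)=(1-x)M_0+xM_1$. Let $\chi$ be the indicator column of the accepting states. Let $v_{ab}$ be the row of state probabilities after the first $j$ arguments, with the pair fixed to $(a,b)$. Then

$$\Delta=(v_{11}\otimes v_{00}-v_{10}\otimes v_{01})\prod_{k=j+1}^{n}\big(M(x_k)\otimes M(x_k)\big)\,(\chi\otimes\chi),$$

where $\otimes$ is the Kronecker product. On the grid, only finitely many initial rows and three matrices occur. Compute the smallest subspace that contains $\chi\otimes\chi$ and is invariant under these matrices, and check whether all the rows annihilate it. □

### 3.3 Testing linear inequalities with monotone functions

We now turn to the lower bounds. Fix integers $K\ge2$ and $s\ge1$, and a finite nonempty set $V$. A *test* is a linear form $\sum_{v\in V}a_v\lambda_v$ with integer coefficients $|a_v|<K$. A *clause* $\kappa$ is a list of $s$ tests

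$$L_{\kappa,i}(\lambda)=\sum_{v\in V} a_{\kappa,i,v}\lambda_v,\qquad 1\le i\le s.$$

A family of clauses is *solvable* if some $\lambda\in[0,\infty)^V$ makes at least one test in every clause strictly positive.

Let $\Psi$ be a finite family of clauses. Introduce a group $U_v$ of $2K$ bits for each $v\in V$. Introduce a *selector* $Z_{\kappa,i}$ of $2s$ bits for each $\kappa\in\Psi$ and $i\le s$. All groups and selectors are disjoint. Write $\theta_h$ for the threshold function that is 1 when at least $h$ of its arguments are 1. For nonempty $\Phi\subseteq\Psi$, define the monotone functions

$$\alpha_\Phi=\bigwedge_{v\in V}\theta_{2K}(U_v)\ \wedge\ \bigwedge_{\kappa\in\Phi}\ \bigvee_{i\le s}\theta_{2s}(Z_{\kappa,i}),\tag{2}$$

$$\beta=\bigvee_{\kappa\in\Psi}\ \bigvee_{i\le s}\Big(\theta_1(Z_{\kappa,i})\wedge\bigwedge_{v\in V}\theta_{K+a_{\kappa,i,v}}(U_v)\Big).\tag{3}$$

Thus $\alpha_\Phi$ needs every bit of every group. A term of $\beta$ needs half of each group, adjusted by the coefficients of one test.

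**Lemma 2** *Let $\Phi\subseteq\Psi$ be nonempty.*

1. *We have $\alpha_\Phi\le\beta$ pointwise.*
2. *If $\Phi$ is not solvable, then $\alpha_\Phi[x]\le\beta[x]^2$ for every $x$.*
3. *If $\Phi$ is solvable, then for every $R>0$ there is an $x$ with $\alpha_\Phi[x]>R\,\beta[x]^2>0$.*

**Proof:** If $\alpha_\Phi=1$, then all groups and at least one selector consist entirely of 1s. The corresponding term of $\beta$ is then 1. This proves part 1.

For part 2 we may assume that $\alpha_\Phi[x]>0$. Define $\lambda_v\in[0,\infty)$ by

$$\prod_{k\in U_v}x_k=\exp(-2K\lambda_v),$$

and put $\Lambda=\sum_v\lambda_v$. The $h$ largest probabilities in $U_v$ have geometric mean at least $\exp(-\lambda_v)$. Hence

$$\theta_h(U_v)[x]\ge\exp(-h\lambda_v)\qquad(1\le h\le 2K).\tag{4}$$

Since $\Phi$ is not solvable, there is a clause $\kappa\in\Phi$ whose tests are all nonpositive at $\lambda$. Choose $i$ to maximise $z=\theta_{2s}(Z_{\kappa,i})[x]$. Dropping the other clauses from (2) gives

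$$\alpha_\Phi[x]\le\exp(-2K\Lambda)\,\big(1-(1-z)^s\big).\tag{5}$$

Split $Z_{\kappa,i}$ into two halves and match their bits in $s$ pairs. Each pair consists of two 1s with probability at least $z$, independently of the other pairs. As the halves are independent,

$$\theta_1(Z_{\kappa,i})[x]^2\ge\Pr(\text{both halves contain a }1)\ge1-(1-z)^s.\tag{6}$$

Keep only the term $(\kappa,i)$ of (3). By (4) and (6),

$$\beta[x]^2\ge\big(1-(1-z)^s\big)\exp\big(-2K\Lambda-2L_{\kappa,i}(\lambda)\big).$$

Since $L_{\kappa,i}(\lambda)\le0$, comparison with (5) proves part 2.

For part 3, take a solution $\lambda$, and again put $\Lambda=\sum_v\lambda_v$. Choose a positive test in each clause of $\Phi$, and let $\eta>0$ be the least of their values. Give probability 1 to the bits of the chosen selectors and probability 0 to all other selector bits. Give each bit of $U_v$ probability $\varepsilon^{\lambda_v}$, where $0<\varepsilon<1$. Then $\alpha_\Phi[x]=\varepsilon^{2K\Lambda}$.

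Only the chosen terms of $\beta$ have positive probability. A union bound gives $\theta_h(U_v)[x]\le4^K\varepsilon^{h\lambda_v}$, and so

$$\beta[x]\le|\Phi|\,4^{K|V|}\,\varepsilon^{K\Lambda+\eta}.$$

Also $\beta[x]>0$ by part 1. Thus $\alpha_\Phi[x]/\beta[x]^2\to\infty$ as $\varepsilon\to0$. □

### 3.4 Product synergies that follow a computation

A *register machine* has $d$ integer registers. For each letter $w\in\{0,1\}$ it has a finite nonempty set of *instructions* $(G,A)$, where the guard $G$ and the update $A$ are integer matrices. It also has a final guard $H$. A run on the word $w_1\cdots w_m$ from $z_0\in\mathbb Z^d$ chooses at step $t$ an instruction for $w_t$ with $Gz_{t-1}>0$, and sets $z_t=Az_{t-1}$. The word is *accepted* if some run ends with $Hz_m>0$. Vector inequalities are meant in every coordinate.

Lemma 2 handles only strict inequalities, so we describe runs by interval arithmetic. Write $A=A^+-A^-$ for the decomposition of a matrix into its entrywise positive and negative parts. For unknown vectors $\underline z_t,\overline z_t\in\mathbb R^d$, put

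$$\mathrm{lo}_t(A)=A^+\underline z_t-A^-\overline z_t,\qquad \mathrm{hi}_t(A)=A^+\overline z_t-A^-\underline z_t.$$

With one more real unknown $u$, consider the following conditions.

- $\mathrm{Start}$: $u>0$ and $\underline z_0<uz_0<\overline z_0$.
- $\mathrm{Step}_t^w$: some instruction $(G,A)$ for $w$ satisfies $\mathrm{lo}_{t-1}(G)>0$, $\ \underline z_t<\mathrm{lo}_{t-1}(A)$ and $\mathrm{hi}_{t-1}(A)<\overline z_t$.
- $\mathrm{End}$: $\mathrm{lo}_m(H)>0$.

**Lemma 3** *The machine accepts $w_1\cdots w_m$ from $z_0$ if and only if $\mathrm{Start},\mathrm{Step}_1^{w_1},\dots,\mathrm{Step}_m^{w_m},\mathrm{End}$ have a common real solution.*

**Proof:** If $\underline z_t\le y\le\overline z_t$, then $\mathrm{lo}_t(A)\le Ay\le\mathrm{hi}_t(A)$ for every matrix $A$. Given a solution, choose at each step an instruction that witnesses the step condition, and define $z_t$ by its update. Induction gives $\underline z_t<uz_t<\overline z_t$. Since $u>0$, all guards hold, including the final one.

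Conversely, take an accepting run. Let $J$ exceed every absolute row sum of every update matrix. Put $u=1$, and obtain $\underline z_t$ and $\overline z_t$ by subtracting and adding $\varepsilon J^t$ in each coordinate of $z_t$. The start and update inequalities hold for every $\varepsilon>0$. The finitely many guard inequalities hold when $\varepsilon$ is small. □

Write each real unknown as the difference of two nonnegative variables. By distributivity, and by repeating tests where necessary, each condition becomes a family of at most $q$ clauses with exactly $s$ tests each. The numbers $q$ and $s$ depend only on the *shape* of the machine, by which we mean $d$, the number of instructions and the numbers of rows of the guards. Up to sign, every nonzero coefficient is 1, an entry of $z_0$, or an entry of one of the matrices.

**Proposition 4** *Take a register machine and an integer $K\ge2$ that exceeds the absolute values of its matrix entries. Let*

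$$B\ge 2+2K(8d+2)+8qs^2.\tag{7}$$

*Let $z(0),\dots,z(B-1)\in\mathbb Z^d$ have entries of absolute value less than $K$. One can compute an automaton for a family $(f_n)$ of monotone functions that satisfies the hypotheses of Lemma 1 and has the following properties.*

*For $n<B$, the function $f_n$ is the OR. For $n=Bm+r$ with $m\ge1$ and $0\le r<B$, it ignores its last $r$ arguments. For such $n$ and $1\le k\le m$, the product synergy at position $B(k-1)+2$ is strongly ambiguous if the machine accepts $0^{k-1}10^{m-k}$ from $z(r)$, and has sign $-$ otherwise.*

**Proof:** *Construction.* Let $\Psi$ consist of the clauses of Start with $z_0=z(r)$, of End, and of both $\mathrm{Step}_t^0$ and $\mathrm{Step}_t^1$ for $1\le t\le m$. Let $\Phi_k\subseteq\Psi$ be the subfamily that Lemma 3 assigns to $0^{k-1}10^{m-k}$. Define $\beta$ by (3), and put $\alpha_k=\alpha_{\Phi_k}$.

Divide the first $Bm$ arguments into $m$ blocks with the same layout. Block $t$ begins with two bits $P_t,P'_t$. It then has room for $8d+2$ groups and for the selectors of $4q$ clauses, which is possible by (7). It holds the $4d$ groups for $\underline z_t,\overline z_t$ and the selectors for $\mathrm{Step}_t^0$ and $\mathrm{Step}_t^1$. The first block also holds the $4d+2$ groups for $u,\underline z_0,\overline z_0$ and the selectors for Start. The last block also holds the selectors for End. Unused bits are ignored.

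With $O_t=P_t\vee P'_t$, define

$$f_n=\Big(\bigwedge_t O_t\wedge\Big(\beta\vee\bigvee_t(P_t\wedge P'_t)\Big)\Big)\ \vee\ \bigvee_{l=1}^m\Big(\alpha_l\wedge\bigwedge_{t\ne l}O_t\Big).\tag{8}$$

This function is monotone and invariant under exchanging $P_1$ and $P_1'$. If $r>0$, it is nonconstant and ignores an argument, so it is not symmetric.

*Regularity.* A nondeterministic automaton can guess $r$, read one block at a time, and guess which block is last, verifying both guesses at the end.

To check the last disjunction in (8), it guesses block $l$. The required condition on each block then depends only on $r$ and on whether that block is first, last or the $l$th.

To check $\beta$, it guesses a block $t$ and one of the boundedly many selectors in it, making the guess one block in advance if $t>1$. The corresponding test involves only variables held in blocks $t-1$ and $t$. In every other block, the automaton checks $\theta_K$ on each group in use.

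The remaining parts of (8) are plainly regular. Regular languages are effectively closed under Boolean operations and under changes at finitely many lengths, so we obtain an automaton for the family.

*A negative context.* Fix $k$. The pair at position $B(k-1)+2$ is $P_k,P'_k$. In any network, choose the context in which the cause of one bit of one group $U_v$ is absent and all other causes are present. Every $\alpha_l$ is then 0 with certainty, so $Q_{00}=0$.

With positive probability all present causes activate their mechanisms. In that event $\beta=1$, since its group thresholds are at most $2K-1$. Hence $Q_{10},Q_{01}>0$, and the ratio $Q_{11}Q_{00}/(Q_{10}Q_{01})$ is 0.

*The word is not accepted.* Fix any $x$. Let $O=\bigwedge_{t\ne k}O_t$ and $\omega=O[x]$. The function $O$ shares no bits with $\alpha_k$ or $\beta$. If $P_k=P'_k=0$, then (8) reduces to $\alpha_k\wedge O$. Thus $F_{00}=\omega\,\alpha_k[x]$.

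For the other three values of the pair, $O_k=1$. Where $O=0$, only the terms with $l\ne k$ can be true, and these depend on the pair only through $O_k$. The probability $\mu$ that $O=0$ and $f_n=1$ is therefore the same for all three values. Where $O=1$, we have $f_n\ge\beta$, and $f_n=1$ if both bits of the pair are 1. Consequently,

$$F_{11}=\omega+\mu,\qquad F_{10}=F_{01}\ge\omega\,\beta[x]+\mu.$$

By Lemma 3, $\Phi_k$ is not solvable. Parts 1 and 2 of Lemma 2 now give

$$F_{11}F_{00}=\omega^2\alpha_k[x]+\mu\omega\,\alpha_k[x]\le\omega^2\beta[x]^2+\mu\omega\,\beta[x]\le F_{10}F_{01}.$$

Together with the negative context, this shows that the sign is $-$.

*The word is accepted.* Now $\Phi_k$ is solvable. Given $R$, choose probabilities for the groups and selectors by part 3 of Lemma 2. Give $(P_t,P'_t)$ the probabilities $(1,0)$ for all $t\ne k$. Since every $\alpha_l\le\beta$, equation (8) yields

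$$F_{11}=1,\qquad F_{10}=F_{01}=\beta[x],\qquad F_{00}=\alpha_k[x].$$

Give $P_k$ and $P'_k$ probability 1, and let all other causes be present. Then $Q_{ab}=F_{ab}$, so the ratio exceeds $R$ and has a positive denominator. By continuity, this remains true when all probabilities are moved slightly into $(0,1)$. The resulting network also has the negative context, so the synergy is strongly ambiguous. □

## 4 The limits of sign tables

Register machines simulate nondeterministic Turing machines with a constant factor of overhead, by the following standard encoding. One register always holds 1, which makes affine guards and updates available. An equation $y=y'$ between integers is expressed by $y-y'+1>0$ and $y'-y+1>0$. Another register holds the control state.

A binary stack is stored as a pair $(y,y')$ of positive integers, with $(1,1)$ for the empty stack. Pushing 0 gives $(y+y',y')$, and pushing 1 gives $(y,y+y')$. Comparing $y$ with $y'$ reveals the top symbol or emptiness, and a subtraction pops the stack. Two stacks simulate a tape.

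We first vary the position of the pair.

**Theorem 1** *Let $W$ be a recursively enumerable set of positive integers. From a Turing machine that halts exactly on $W$, one can compute an integer $B$ and, in each of the three classes, a monotone finite operator with the following properties at the positions $j_k=B(k-1)+2$.*

1. *If $k\notin W$, then $X^-$ holds at $j_k$ for all $n\ge j_k$, and the sign is $-$ for all $n\ge Bk$.*
2. *If $k\in W$, then the product synergy at $j_k$ is strongly ambiguous for all sufficiently large $n$.*

**Proof:** Let a register machine push one symbol for each letter up to and including the first 1. On $0^{k-1}10^{m-k}$ it thereby stores $k$. It spends the remaining letters simulating the Turing machine on $k$, and idles once that machine has halted. Its final guard checks that halting has occurred.

The word is accepted for all large $m$ if $k\in W$, and for no $m$ otherwise. Apply Proposition 4, with the same initial vector for every $r$, and then Lemma 1. For $j_k\le n<Bk$, either $f_n$ is the OR or it ignores the pair. In both cases $X^-$ holds. □

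No larger class of sets can occur. For any finite operator, the positions at which $X^-$ fails for some $n$ form a recursively enumerable set, because each failure has a witness $x$ with rational coordinates.

**Theorem 2** *In each of the three classes, the following problem is undecidable, and indeed $\Pi^0_1$-complete: given a finite operator, does $X^-$ hold for $C_1,C_2$ for all $n\ge2$?*

*The problem remains $\Pi^0_1$-hard for monotone operators that are promised either to have sign $-$ for all $n$, or to be strongly ambiguous for all large $n$. For operators of the second kind, no computable function of $|D|$ bounds the least $n$ at which $X^-$ fails.*

**Proof:** Membership in $\Pi^0_1$ follows from the existence of rational witnesses. Given a Turing machine, let $W$ be the set of all positive integers if it halts on the empty input, and the empty set otherwise. A machine that halts exactly on $W$ is obtained by ignoring the input. Theorem 1 with $k=1$ gives the reduction from non-halting. For $n<B$ the function is the OR, whose sign is $-$.

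A computable bound would leave finitely many values of $n$ to check. Each is decidable by Tarski's theorem [12], so the halting problem would be decidable. □

**Corollary 1** *Fix one of the three classes, one of $X^-$ and $X^+$, and one value of the effect. It is undecidable whether a given finite operator in that class satisfies the chosen relation for $C_3,C_4$ for all $n\ge4$.*

**Proof:** Put two ignored arguments in front of the families used in Theorem 2. Negating $I_3$ replaces $\Delta$ by $-\Delta$, and negating the output exchanges $e$ and $\bar e$. All four resulting families satisfy the hypotheses of Lemma 1, with $f_2$ and $f_3$ taken to be constant. (The negated families are no longer monotone.) □

Finally, we fix the pair and vary the number of causes.

**Theorem 3** *Let $\mathcal A$ be a set of positive integers accepted by a nondeterministic Turing machine that takes $o(n)$ steps on the binary notation of $n$. In particular, $\mathcal A$ may be any set in NP. Each of the three classes contains a monotone finite operator such that, for every $n\ge4$, the product synergy of $C_1,C_2$ has sign ? if $n\in\mathcal A$ and sign $-$ otherwise.*

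**Proof:** The register machine must recover $n=Bm+r$, although $B$ depends on the machine. We resolve this by taking $B=b^2$ for a parameter $b$.

Write $r=br_1+r_0$ with $0\le r_0,r_1<b$. The machine has the same instructions for both letters. It starts with registers $\nu=r_1$, $\rho=r_0$ and $y=0$. Every instruction adds $b$ to $\nu$ and leaves $\rho$ unchanged. After $m$ steps we therefore have $b\nu+\rho=n$.

The machine first guesses a binary numeral. It pushes each digit $a$ onto a stack and replaces $y$ by $2y+a$. It then simulates the machine for $\mathcal A$ on this numeral, and idles after acceptance. The final guard requires acceptance and $y=b\nu+\rho$.

The shape of this machine does not depend on $b$, and for large $b$ we may take $K=b+1$. The right side of (7) is then $O(b)$, so we can fix $b$ such that $B=b^2$ satisfies (7).

If $n\notin\mathcal A$, no run accepts. If $n\in\mathcal A$, an accepting run needs $o(n)$ steps before it idles, and $\lfloor n/B\rfloor$ steps are available. Proposition 4 thus gives the required sign except at finitely many $n\in\mathcal A$. At the exceptions with $n\ge4$, replace $f_n$ by

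$$(I_1\wedge I_2)\vee\big((I_1\vee I_2)\wedge I_3\big)\vee I_4.$$

Here $\Delta=x_4-(x_3+x_4-x_3x_4)^2$, which is positive at $(x_3,x_4)=(0,\frac12)$ and negative at $(1,0)$. The modified family is monotone and still satisfies the hypotheses of Lemma 1. □

**Corollary 2** *There is a monotone associative finite operator for which, for all $n\ge2$, the product synergy of $C_1,C_2$ is negative if $n$ is prime and ambiguous if $n$ is composite.*

**Proof:** The composite numbers form a set in NP. In the construction, $f_2$ and $f_3$ are ORs. □

Table 1 collects the decidability results. Its last two columns concern a given position and all numbers of causes, for either value of the effect.

Table 1: Qualitative analysis of finite operators.

| Operator class | Influence, additive synergy | $X^0$ | $X^-$, $X^+$ |
|---|---|---|---|
| Commutative, associative | computable finite table | decidable | decidable |
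| Commutative, non-associative | computable finite table | decidable | undecidable |
| Non-commutative, associative | computable finite table | decidable | undecidable |
| Non-commutative, non-associative | computable finite table | decidable | undecidable |

## 5 Conclusions and further research

Lucas's four classes mark the boundary for extending his tables to finite operators with binary mechanisms. For commutative and associative operators, all the signs can be tabulated automatically. If either law is dropped, this remains true for influences and additive synergies but fails for product synergies. By Theorem 1, it fails even for a single operator. The models responsible are monotone, and for a fixed operator each entry of their probability tables takes only $O(n)$ arithmetic operations to compute.

The operators constructed here are large, and we have not tried to minimise them. The least $|D|$ for which a product synergy has no finite table is unknown. Our ambiguous networks also use probabilities close to 0 and 1, and we have not studied signs taken over a restricted range of probabilities. Lastly, Proposition 2 assumes that all active mechanisms contribute the same element of $D$. We leave open whether decidability survives when causes of several kinds contribute different elements to one commutative and associative operator.
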